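\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Bk}{\mathcal{B}_k}
\newcommand{\pc}{\mathcal{P}}
\newcommand{\bpc}{\bar{\mathcal{P}}}
\newcommand{\du}{\Delta u}
\newcommand{\dy}{\Delta y}
\newcommand{\alt}{\mathrm{alt}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}

\title{\Large A Direct Convergence Proof for Superstabilizing Control\\
of ARX Models over Archimedean Consistency Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Miller, Dai and
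Sznaier on the control of Autoregressive with Exogenous Input (ARX) models from
data with $L_\infty$-bounded input and output errors. The theorem states that
their sum-of-squares hierarchy converges to the best worst-case superstability
gain when the set of consistent plants and errors is Archimedean. We take the
auxiliary polynomials of the hierarchy to be Bernstein polynomials of the absolute
values of the closed-loop coefficients. Every required certificate then follows
from one of two identities. The proof invokes no selection theorem, approximation
theorem or Positivstellensatz. With one use of the Weierstrass theorem, the same
construction proves convergence of the noise-eliminated (Alternatives) hierarchy,
given an Archimedean set containing the consistent plants.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Error in Variables (EIV) refers to experiments in which both the recorded input and
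the recorded output are noisy. A controller designed from such records should work
for every plant that explains them. \citet{mds} treat this task for ARX models
through superstability \citep{polyak}, which asks that the closed-loop denominator
coefficients have $L_1$-norm below one. They bound the best worst-case norm by a
hierarchy of Sum of Squares (SOS) programs. Their main result (Theorem 3.2 there)
is that the bounds converge under an Archimedean assumption.

The original proof combines four outside results. A perturbation theorem for linear
inequalities \citep{mangasarian} and Michael's selection theorem give continuous
majorants of the absolute values of the coefficients. The Stone--Weierstrass
theorem makes these majorants polynomial. The Positivstellensatz (Psatz) of
\citet{putinar}, in the form of \citet{nie}, then supplies the certificates.
Selection followed by approximation is also the method of
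\citet{mds_state} and \citet{ms_robust}.

The selection step is easy to remove, since the absolute values are their own
continuous majorants. The real difficulty, producing SOS certificates, then still
lies inside Putinar's theorem. The elementary proofs of that theorem by
\citet{schweighofer05} and \citet{averkov} use P\'olya's theorem and a high-degree
penalty for the inequality constraints. For the Alternatives hierarchy, existence
of certificates also follows from Theorem 3.9 of \citet{wang}, a more general result
proved by Hahn--Banach separation and the spectral theorem.

Here a single operator produces both the majorants and their certificates. On a
suitable box, the Bernstein operator fixes affine functions and sends every
nonnegative function, polynomial or not, to a certified polynomial. It can
therefore be applied directly to the inequalities that define the $L_1$-norm. We
never need to show that the resulting majorants approximate anything.

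The ingredients are known, and we prove them in the form needed.
Lemma~\ref{lem:bernstein} is the classical computation of Bernstein coefficients;
see \citet{powers} for background, and \citet{deklerk} and \citet{magron} for
Bernstein operators in certificates on the cube. Lemma~\ref{lem:positive} restates
an inclusion from Section 4 of \citet{baldi}, and the rounded cube in its proof
appears already in \citet{nie}. Quadratic penalties on equations are used by
\citet{averkov} and by \citet{heijmans}, who combine them with the cube result of
Baldi and Slot. The theorems below are not new. What this paper adds is:
\begin{itemize}
\item A proof of the main theorem, under its original hypothesis, from two
elementary lemmas and compactness, with a formula for the majorants.
\item A proof by the same construction that the Alternatives hierarchy converges,
given an Archimedean set containing the consistent plants.
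\end{itemize}

Section~\ref{sec:preliminaries} fixes notation and proves the two lemmas.
Section~\ref{sec:full} proves the main theorem, and nothing after it is needed for
that purpose. Section~\ref{sec:altern} treats the Alternatives hierarchy, and
Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We write $i..j$ for $\{i,\dots,j\}$ and $[x;y]$ for stacked vectors. Real
polynomials in $x=(x_1,\dots,x_n)$ form the ring $\R[x]$, and $\R[x]_{\le d}$
consists of those of degree at most $d$. A statement containing $\pm$ is asserted
for both signs. Infima are taken in the extended reals.

\subsection{ARX Models and Superstability}

A plant with parameter $\theta=[a;b]\in\R^N$, where $N=n_a+n_b$, follows
\begin{equation}
\label{eq:arx}
y_t=-\textstyle\sum_{i=1}^{n_a}a_iy_{t-i}+\sum_{i=1}^{n_b}b_iu_{t-i}.
\end{equation}
Put $A=\sum_{i}a_i\lambda^i$ and $B=\sum_{i}b_i\lambda^i$. A compensator
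$(\tilde a,\tilde b)$, whose orders are fixed throughout, defines $\tilde A$ and
$\tilde B$ likewise. The closed-loop coefficients $a^{cl}\in\R^{n_{cl}}$ are given
by
\begin{equation}
(1+A)(1+\tilde A)+B\tilde B=1+\textstyle\sum_{i=1}^{n_{cl}}a_i^{cl}\lambda^i.
\end{equation}
The loop is superstable when $\norm{a^{cl}}_1<1$. For a fixed compensator, each
$a_i^{cl}$ is affine in $\theta$.

\subsection{Sum of Squares}

Let $\Sigma[x]$ be the cone of sums of squares of polynomials. A set described by
finitely many polynomial constraints, $\K=\{x\mid g_i(x)\ge0,\ c_j(x)=0\}$, has the
weighted SOS cone
\begin{equation}
\Sigma[\K]=\big\{\sigma_0+\textstyle\sum_i\sigma_ig_i+\sum_j\phi_jc_j
\ \big|\ \sigma_0,\sigma_i\in\Sigma[x],\ \phi_j\in\R[x]\big\}.
\end{equation}
Its members are nonnegative on $\K$. Limiting each summand to degree $2d$ gives the
cones $\Sigma[\K]_{\le2d}$, which increase with $d$ and have union $\Sigma[\K]$.

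The cone $\Sigma[\K]$ is a \emph{quadratic module}: it contains $1$ and is closed
under addition and under multiplication by squares. For a quadratic module $M$, a
number $\rho>0$ and a polynomial $g$,
\begin{equation}
\label{eq:square}
\rho\pm g\in M\quad\Longleftrightarrow\quad\rho^2\pm g^2\in M.
\end{equation}
Indeed, $\rho^2+g^2$ always lies in $M$, and
\[
2\rho(\rho^2-g^2)=(\rho+g)^2(\rho-g)+(\rho-g)^2(\rho+g),\qquad
2\rho(\rho\pm g)=(\rho\pm g)^2+(\rho^2-g^2).
\]
The set $\K$, with its description, is \emph{Archimedean} if
$R^2-\norm{x}_2^2\in\Sigma[\K]$ for some $R>0$. Adding squares and using
\eqref{eq:square} then gives $R\pm x_j\in\Sigma[\K]$ for every $j$.

\subsection{Bernstein Operators}

On a box $D=\prod_{j=1}^n[-r_j,r_j]$ with all $r_j>0$, use the coordinates
$\xi_j=(r_j+x_j)/(2r_j)\in[0,1]$. For $k\ge1$, the Bernstein operator sends a
function $f:D\to\R$ to the polynomial
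\begin{equation}
\label{eq:bernstein}
\Bk f=\sum_{\alpha\in(0..k)^n}f\big|_{\xi=\alpha/k}\ \prod_{j=1}^n
\binom{k}{\alpha_j}\xi_j^{\alpha_j}(1-\xi_j)^{k-\alpha_j}.
\end{equation}
It is linear. If $f$ does not depend on some variable, then by the binomial theorem
neither does $\Bk f$.

\begin{lem}
\label{lem:bernstein}
The operator $\Bk$ fixes affine functions. For every polynomial $p$ there are
polynomials $p^{[k]}$, defined for $k\ge\deg p$, such that $\Bk p^{[k]}=p$ and
$p^{[k]}\to p$ uniformly on $D$.
\end{lem}
\begin{proof}
In one variable, for $p=\xi^s$, take $p^{[k]}=\prod_{i=0}^{s-1}(k\xi-i)/(k-i)$. This
tends to $p$ uniformly, and equals $p$ when $s\le1$. Its value at $\alpha/k$ times
$\binom{k}{\alpha}$ is $\binom{k-s}{\alpha-s}$ (zero if $\alpha<s$), so
$\Bk p^{[k]}=\xi^s$ by the binomial theorem. For a monomial in
$\xi_1,\dots,\xi_n$, multiply these choices; the sum \eqref{eq:bernstein} then
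factors. Extend by linearity.
\end{proof}

\begin{lem}
\label{lem:positive}
Let a quadratic module $M$ contain $\rho_j\pm x_j$, where $0\le\rho_j<r_j$, for each
$j\in1..n$. Then $\Bk f\in M$ for every $k$ and every function $f\ge0$ on $D$.
\end{lem}
\begin{proof}
Rescale so that all $r_j=1$. By \eqref{eq:bernstein}, it suffices to show that $M$
contains all products of the polynomials $1\pm x_j$. Choose $\tau$ with
$\max_j\rho_j<\tau<1$, and a power of two $\ell\ge2$ with $n\tau^\ell\le1$. Since
$\tau\pm x_j\in M$, repeated use of \eqref{eq:square} gives
$\tau^\ell-x_j^\ell\in M$. Summing over $j$ and adding $1-n\tau^\ell$ shows that
$G=1-\sum_jx_j^\ell\in M$.

The quadratic module $M'=\Sigma[x]+G\,\Sigma[x]\subseteq M$ is closed under
products, because $G^2$ is a square. It contains $1\pm x_j^\ell$, each of which is
$G$ plus a sum of squares. Repeated use of \eqref{eq:square} from right to left
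gives $1\pm x_j\in M'$, so all their products lie in $M'$.
\end{proof}

\section{Superstabilizing Control}
\label{sec:full}

This section recalls the Full hierarchy of \citet{mds} and proves that it converges.

\subsection{Consistency Sets}

The records are $\hat u=u+\du$ and $\hat y=y+\dy$, with
$\norm{\du}_\infty\le\epsilon_u$ and $\norm{\dy}_\infty\le\epsilon_y$. Collect the
errors into $w=[\du;\dy]\in\R^L$, let $\epsilon_j\ge0$ be the bound on $w_j$, and
put $x=[\theta;w]$. The residual of \eqref{eq:arx} at time $t\in1..T$ is the
polynomial
\begin{equation}
e_t(x)=(\hat y_t-\dy_t)+\textstyle\sum_{i=1}^{n_a}a_i(\hat y_{t-i}-\dy_{t-i})
-\sum_{i=1}^{n_b}b_i(\hat u_{t-i}-\du_{t-i}).
\end{equation}
The plants and errors that explain the records form the set
\begin{equation}
\bpc=\{x\mid \epsilon_j\pm w_j\ge0\ \ \forall j\in1..L,\quad
e_t(x)=0\ \ \forall t\in1..T\}.
\end{equation}
Its projection onto $\theta$ is the set $\pc$ of consistent plants.

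\subsection{Full Program}

\begin{prob}
Find the best worst-case gain
\begin{equation}
\gamma^*=\inf_{(\tilde a,\tilde b)}\ \sup_{\theta\in\pc}\ \norm{a^{cl}(\theta)}_1.
\end{equation}
\end{prob}

If $\gamma^*<1$, one compensator superstabilizes every consistent plant.

\subsection{Full Sum-of-Squares Program}

Level $d$ of the hierarchy searches over $\gamma\in\R$, the compensator, and
majorants $m_i\in\R[\theta]_{\le2d}$ that depend on the plant only:
\begin{subequations}
\label{eq:sos}
\begin{align}
\gamma_d^*=\inf\ &\gamma\\
&m_i\pm a_i^{cl}\in\Sigma[\bpc]_{\le2d}\qquad\forall i\in1..n_{cl},\\
&\gamma-\textstyle\sum_im_i\in\Sigma[\bpc]_{\le2d}.
\end{align}
\end{subequations}
The following is Theorem 3.2 of \citet{mds}.

\begin{thm}
\label{thm:main}
If $\bpc$ is Archimedean, then $\gamma_d^*\ge\gamma_{d+1}^*\ge\gamma^*$ for all $d$,
and $\lim_{d\to\infty}\gamma_d^*=\gamma^*$.
\end{thm}
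\begin{proof}
The feasible sets of \eqref{eq:sos} grow with $d$, and any feasible point has
$\norm{a^{cl}}_1\le\sum_im_i\le\gamma$ on $\pc$. This gives the inequalities. Now let
$\gamma>\gamma^*$, and fix a compensator for which $f=\gamma-\norm{a^{cl}}_1$ is
positive on $\bpc$. We show that $\gamma$ is feasible at some level.

\emph{The box.} The cone $\Sigma[\bpc]$ contains $\rho_j\pm x_j$, where $\rho_j$ is
the Archimedean radius $R$ for a plant coordinate and the noise bound for an error
coordinate. Put $E=\sum_te_t^2$ and
$D_\delta=\prod_j[-\rho_j-\delta,\rho_j+\delta]$. The compact sets
\[
\{x\in D_\delta\mid f+E/\delta\le0\}
\]
shrink as $\delta\downarrow0$. A point common to all of them would obey the noise
bounds and have $E=0$ and $f\le0$, contradicting $f>0$ on $\bpc$. So one of them is
empty. Fix $\delta>0$ with $f+E/\delta>0$ on $D=D_\delta$, and take Bernstein
operators on this box. By Lemma~\ref{lem:bernstein} and compactness, we may fix $k$
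with $f+E^{[k]}/\delta\ge0$ on $D$.

\emph{The certificates.} Define
\begin{equation}
\label{eq:m}
m_i=\Bk\abs{a_i^{cl}}\in\R[\theta].
\end{equation}
Since $\Bk$ fixes affine functions and $\Bk E^{[k]}=E$,
\begin{subequations}
\label{eq:certificates}
\begin{align}
m_i\pm a_i^{cl}&=\Bk\big(\abs{a_i^{cl}}\pm a_i^{cl}\big),\label{eq:cert_m}\\
\gamma-\textstyle\sum_im_i&=\Bk\big(f+E^{[k]}/\delta\big)-E/\delta.
\end{align}
\end{subequations}
In both lines $\Bk$ acts on a function that is nonnegative on $D$, so its image
lies in $\Sigma[\bpc]$ by Lemma~\ref{lem:positive}. The remaining term
$-E/\delta=\sum_t(-e_t/\delta)\,e_t$ lies in $\Sigma[\bpc]$ by definition. These
finitely many certificates make $\gamma$ feasible in \eqref{eq:sos} for all large
$d$. Letting $\gamma\downarrow\gamma^*$ finishes the proof.
\end{proof}

\section{Alternatives Control}
\label{sec:altern}

\citet{mds} also give a smaller hierarchy, in which the multipliers depend on
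$\theta$ alone. It uses an Archimedean set $\Pi\subset\R^N$ with $\Pi\supseteq\pc$
(their assumption A2). The penalty $E$ is quadratic in $w$ and is no longer
available. We replace it by a term that is affine in $w$, and keep the rest of the
construction.

\subsection{ARX Alternatives Psatz}

Write the residual vector as $e(\theta,w)=h(\theta)+\sum_{j=1}^Lw_jv_j(\theta)$,
where $h,v_j:\R^N\to\R^T$ are affine. A polynomial $q\in\R[\theta]$ belongs to the
cone $\Sigma^{\alt}_{\le2d}$ if there are $\mu\in(\R[\theta]_{\le2d-1})^T$ and
$\eta_j^\pm\in\Sigma[\Pi]_{\le2d}$ such that
\begin{subequations}
\label{eq:alt}
\begin{align}
&\eta_j^+-\eta_j^-=v_j^\top\mu\qquad\forall j\in1..L,\label{eq:alt_eq}\\
&{-Q}:=q-h^\top\mu-\textstyle\sum_j\epsilon_j(\eta_j^++\eta_j^-)
\in\Sigma[\Pi]_{\le2d}.
\end{align}
\end{subequations}
This is Eq.~(27) of \citet{mds}, with $\eta^\pm=[\psi^\pm;\zeta^\mp]$ in their
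notation. Condition \eqref{eq:alt_eq} gives the identity
\begin{equation}
\label{eq:sound}
q=-Q+\mu^\top e+\textstyle\sum_j
\big(\eta_j^+(\epsilon_j-w_j)+\eta_j^-(\epsilon_j+w_j)\big).
\end{equation}
Evaluating it on $\bpc$ shows that $q\ge-Q\ge0$ on $\pc$. For a converse, $\mu$ must
make up for negative values of $q$ at plants outside $\pc$.

\begin{lem}
\label{lem:mu}
Let $f$ be continuous on a compact box $D\subset\R^N$ and positive on $\pc\cap D$.
Then some vector of polynomials $\mu$ satisfies
\begin{equation}
\label{eq:mu}
f-h^\top\mu-\textstyle\sum_j\epsilon_j\abs{v_j^\top\mu}>0\quad\text{on }D.
\end{equation}
\end{lem}
\begin{proof}
Let $W=\prod_j[-\epsilon_j,\epsilon_j]$, and let $z(\theta)$ be the point of the
compact convex set $e(\theta,W)$ nearest to the origin. Then $z(\theta)=0$ exactly
when $\theta\in\pc$, and first-order optimality gives
\begin{equation}
\label{eq:nearest}
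z(\theta)^\top e(\theta,w)\ge\norm{z(\theta)}_2^2\qquad\forall w\in W.
\end{equation}
To see that $z$ is continuous, write $z=z(\theta)$, $z'=z(\theta')$ and
$\omega=\max_{w\in W}\norm{e(\theta,w)-e(\theta',w)}_2$. By \eqref{eq:nearest},
$z^\top z'\ge\norm{z}_2^2-\omega\norm{z}_2$. Adding the symmetric inequality gives
$\norm{z-z'}_2^2\le\omega(\norm{z}_2+\norm{z'}_2)$. The right side tends to zero as
$\theta'\to\theta$, since $e$ is bounded and uniformly continuous on $D\times W$.

The compact sets $\{\theta\in D\mid f+\norm{z}_2^2/\delta\le0\}$ shrink as
$\delta\downarrow0$ and have no common point, so one is empty. For this $\delta$
and $\mu=-z/\delta$, the left side of \eqref{eq:mu} equals
\[
f-\max_{w\in W}\mu^\top e\ \ge\ f+\norm{z}_2^2/\delta\ >\ 0.
\]
As $D$ is compact, \eqref{eq:mu} survives a small uniform change in $\mu$. By the
Weierstrass theorem (continuous functions on a compact box are uniform limits of
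polynomials), $\mu$ may be taken polynomial.
\end{proof}

\subsection{Alternatives for Superstabilization}

Let $\gamma_d^{\alt}$ be the value of \eqref{eq:sos} with $\Sigma^{\alt}_{\le2d}$ in
place of $\Sigma[\bpc]_{\le2d}$. Part (i) below is the convergence statement in
Proposition 4.3 of \citet{mds}.

\begin{thm}
\label{thm:alt}
Suppose that $\Pi\supseteq\pc$ is Archimedean.
\begin{enumerate}
\item[(i)] Every polynomial $q$ that is positive on $\pc$ has a certificate
\eqref{eq:alt} for all large $d$, with $-Q>0$ on $\Pi$.
\item[(ii)] $\gamma_d^{\alt}\ge\gamma_{d+1}^{\alt}\ge\gamma^*$ for all $d$, and
$\lim_{d\to\infty}\gamma_d^{\alt}=\gamma^*$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $R>0$ with $R\pm\theta_j\in\Sigma[\Pi]$ for all $j$. Then
Lemma~\ref{lem:positive} applies to $\Sigma[\Pi]$ and $D=[-R-1,R+1]^N$. For (i), put
$f=q$ and $f_k=q^{[k]}$. For (ii), let $\gamma>\gamma^*$, fix a compensator for which
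$f=\gamma-\norm{a^{cl}}_1$ is positive on $\pc$, and put $f_k=f$. In both cases we
construct a certificate \eqref{eq:alt} for $\Bk f_k$.

Take $\mu$ from Lemma~\ref{lem:mu}, and set $p_0=h^\top\mu$ and $p_j=v_j^\top\mu$. By
\eqref{eq:mu} and Lemma~\ref{lem:bernstein}, there are $k$ and $\kappa>0$ with
\[
F:=f_k-p_0^{[k]}-\textstyle\sum_{j=1}^L\epsilon_j\abs{p_j^{[k]}}\ge\kappa
\quad\text{on }D.
\]
Define $\eta_j^\pm=\tfrac12\Bk\big(\abs{p_j^{[k]}}\pm p_j^{[k]}\big)$, which lie in
$\Sigma[\Pi]$ by Lemma~\ref{lem:positive}. Then $\eta_j^+-\eta_j^-=p_j$, and
\[
\Bk f_k-p_0-\textstyle\sum_j\epsilon_j(\eta_j^++\eta_j^-)
=\Bk F=\kappa+\Bk(F-\kappa)\in\kappa+\Sigma[\Pi].
\]
This is the required certificate, and it has $-Q\ge\kappa$ on $\Pi$.

In case (i), $\Bk f_k=q$ and we are done. In case (ii),
$\Bk f_k=\gamma-\sum_im_i$ with $m_i$ as in \eqref{eq:m}. The polynomials
$m_i\pm a_i^{cl}$ lie in $\Sigma[\Pi]$ by \eqref{eq:cert_m} and
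Lemma~\ref{lem:positive}, so they satisfy \eqref{eq:alt} with zero multipliers.
Hence $\gamma_d^{\alt}\le\gamma$ for all large $d$. Finally, the cones
$\Sigma^{\alt}_{\le2d}$ increase with $d$, and their members are nonnegative on
$\pc$ by \eqref{eq:sound}. This gives the inequalities in (ii), and the limit
follows on letting $\gamma\downarrow\gamma^*$.
\end{proof}

\begin{rem}
Theorem 4.1 and Proposition 4.2 of \citet{mds} concern multipliers that satisfy
\eqref{eq:alt_eq}, $\eta_j^\pm\ge0$ and $-Q>0$ on $\pc$ only. For any function $q$,
such multipliers force $q>0$ on $\pc$ by \eqref{eq:sound}. Conversely, if $q>0$ on
$\pc$, the zero polynomials are such multipliers. Lemma~\ref{lem:mu} is needed
because \eqref{eq:alt} constrains $Q$ on all of $\Pi$.
\end{rem}

\section{Conclusion}
\label{sec:conclusion}

Under the original Archimedean hypothesis, convergence of the Full hierarchy follows
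from the choice $m_i=\Bk\abs{a_i^{cl}}$ and the identities \eqref{eq:certificates}.
Two features of the problem make this work: the closed-loop coefficients are affine
in the plant, and the only inequality constraints are bounds on coordinates. Given
an Archimedean set containing the consistent plants, the Alternatives hierarchy is
handled in the same way, with a multiplier built from the smallest residual. The
construction is meant to prove convergence, and no claim is made that its degrees
are small.

\end{document}
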